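# The Price of Anytime Equity in Online Resource Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a non-profit that allocates limited resources to requesters arriving at known Poisson rates. Each of $K$ demographic groups should receive, in expectation, a share proportional to a preset target. Existing policies are judged once, at a known horizon. We ask for one policy that competes *at every time* with the clairvoyant optimum for that time. We call the worst-case factor that must be lost the *price of anytime equity*.

We show that this price is governed by the targets. Sort them as $\mu_1\le\dots\le\mu_K$ and let $H(\mu)=\sum_k \mu_k/(\mu_1+\dots+\mu_k)$. For disjoint groups and capacities at least $b$, the price lies between $H(\mu)$ and $H(\mu)+\min\{1,3/b\}$, so it tends to exactly $H(\mu)$ as capacities grow. For overlapping groups it lies between $H(\mu)$ and $5H(\mu)$. If the targets are equal and each requester belongs to at most $d\le K$ groups, it is $\ln K+\ln(2+\ln d)$ up to an additive constant. All guarantees are attained by LP-based sampling policies.

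## 1 Introduction

When a public agency distributes a scarce resource, *internal equity* asks that each demographic group be served in proportion to a target, such as its share of the population. Xu and Xu (2022) formalized this goal as Equity Promotion in Online Resource Allocation (EPORA). Their LP-based policy SAMP is $(1-1/e)$-competitive, and its ratio tends to $1$ as capacities grow.

Their motivating example is the racial disparity reported in the *early stage* of the COVID-19 vaccine rollout. Those reports were audits of an unfinished program, made on dates that the agencies did not choose. EPORA, however, measures equity only at the end. We therefore ask how equitable a policy can be at all stages of a rollout at once. We keep the three components of EPORA and remove the fixed horizon.

**Graph.** A bipartite graph $(I,J,E)$ joins supply agents $i\in I$ to the demand types $j\in J$ that they can serve. Agent $i$ has an integer capacity $b_i\ge1$. We write $\underline b=\min_i b_i$, and $\mathcal N_j$ for the neighbors of $j$. There is a family $\mathcal G$ of $K\ge2$ groups $g\subseteq J$, and each type lies in at most $d$ groups. To avoid trivial instances, we assume that every group contains a type with a neighbor.

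**Arrival process of demand agents.** The types arrive as independent Poisson processes on $[0,\infty)$. The rates $\lambda_j>0$ are known and, unless stated otherwise, constant. Let $\lambda=\sum_j\lambda_j$. Each arrival must be rejected or assigned at once to a neighbor with remaining capacity, and decisions are final.

**Equity metrics.** Group $g$ has a target $\mu_g\in(0,1)$. Let $X_g(t)$ count the members of $g$ served by time $t$, and let $X(t)$ count everyone served by then. The absolute- and relative-serving ratios of Xu and Xu, evaluated at time $t$, are
$$
\mathrm{ASR}(t)=\min_{g}\frac{\mathbb E[X_g(t)]}{\lambda t\,\mu_g},\qquad 
\mathrm{RSR}(t)=\min_{g}\frac{\mathbb E[X_g(t)]}{\mathbb E[X(t)]\,\mu_g}.
$$
As in their paper, the objective is ASR.

**Justification of the anytime requirement.** A good final outcome says nothing about the early stage. Take equal targets, and give each group one very frequent type and one type of rate $N$. Give each type its own supply agent of capacity $N$. SAMP with horizon $1$ serves at most $2Nt$ members of each group by time $t$ in expectation, although about $N$ could be served almost immediately.

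Serving early has a cost as well. A group may need a shared site only until enough of its members have reached their local sites. The capacity it takes in the meantime is lost to groups that depend on the shared site for longer. Our results measure this conflict.

**Other related works.** Group equity at a fixed horizon is studied by Ma, Xu, and Xu (2020), Sankararaman, Srinivasan, and Xu (2024), and Averbakh et al. (2026). For the related fixed-horizon matching problem with weights on the online side, a recent preprint (arXiv:2612.37654) reports a sharp constant of about $0.701$.

For reward maximization with a completely unknown horizon, no constant ratio is possible (Brubach et al. 2019; Alijani et al. 2020). Positive results assume a known distribution of the horizon (Aouad and Ma 2022) or a known window $[\tau_1,\tau_2]$. The closest work is by Balseiro, Kroer, and Kumar (2023). They obtain an asymptotic ratio of $\Omega(1/\ln(\tau_2/\tau_1))$ and show that it is nearly optimal. We borrow their idea of following a time-varying consumption schedule. Our bounds need no window and do not depend on the range of horizons. We know of no earlier guarantee of this kind for EPORA.

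Comparing one growing solution with the optimum of every stage is also the theme of incremental optimization (Hartline and Sharp 2007; Bernstein, Disser, and Groß 2017). The expression $1/H(\mu)$ has the form of the optimal ratio of Ball and Queyranne (2009) for single-leg booking under adversarial demand, with partial sums of targets in place of fares. Our rounding step is the conservative magician of Alaei (2011).

### 1.1 Preliminaries and main contributions

**Competitive ratio.** Let $\mathrm{OPT}(t)$ be the largest $\mathrm{ASR}(t)$ of a clairvoyant policy that knows $t$ and sees all arrivals in $[0,t]$ in advance. This policy may be different for each $t$. An online policy has *anytime ratio* $\rho$ if
$$\mathrm{ASR}(t)\ge\rho\cdot\mathrm{OPT}(t)\quad\text{for all }t>0.$$
The *price of anytime equity* of a class of instances is the infimum of $1/\rho$ over the ratios $\rho$ achievable on every instance in the class.

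**Main contributions.** Number the groups so that $\mu_1\le\dots\le\mu_K$, and define
$$
M_k=\mu_1+\dots+\mu_k,\qquad R=\frac{M_K}{\mu_1},\qquad H=H(\mu)=\sum_{k=1}^K\frac{\mu_k}{M_k}.
$$
For $\ell>0$ and an integer $b\ge1$, let $c(\ell,b)$ be the unique root $c\in(0,1)$ of
$$\ell c+\frac{c+c^2+\dots+c^b}{b}=1.$$
Lemma 1 collects the properties we need. Its proof and that of Theorem 3 are in the appendix.

**Lemma 1.**

* *(P1) $\sum_{k=1}^K 1/k\le H\le\min\{K,\,1+\ln R\}$, with equality on the left for equal targets.*
* *(P2) For any ordering of the groups, let $P_g$ consist of $g$ and its predecessors, and let $\mu(P_g)$ be the sum of their targets. Then $\sum_g\mu_g/\mu(P_g)\le H$.*
* *(P3) $1/c(\ell,b)\le\ell+1$. If $\ell\ge3/2$, then $1/c(\ell,b)\le\ell+3/b$. Also, $1/c(1,b)\le1+\sqrt{2/b}$.*

We begin with the general case.

**Theorem 1.** *For arbitrary capacities and possibly overlapping groups, an LP-based sampling policy (PACE) achieves an anytime ratio of at least*
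$$\frac1{\min\{\,5H(\mu),\ \ln R+\ln(2+\ln d)+5\,\}}.$$

We then turn to disjoint groups, such as the racial groups in the vaccination data of Xu and Xu.

**Theorem 2.** *Suppose that the groups are disjoint.*

*(a) PACE achieves an anytime ratio of at least*
$$\frac1{H(\mu)+\min\{1,\,3/\underline b\}}.$$
*It also has $\mathrm{RSR}(t)=1/M_K$ for every $t>0$, which is the largest possible value.*

*(b) If the rates are instead known, piecewise constant functions of time with finitely many pieces, PACE achieves an anytime ratio of at least $1/\big((1+\sqrt{2/\underline b})\,H(\mu)\big)$.*

**Theorem 3.** *Fix any integer $b\ge1$, and consider instances in which all capacities equal $b$.*

*(a) For every target vector $\mu$, the price of anytime equity is at least $H(\mu)$. This holds even for disjoint groups of two types each, with group arrival rates proportional to the targets.*

*(b) For $K$ equal targets and each type in at most $d$ groups, where $1\le d\le K$, the price is at least $\ln K+\ln(2+\ln d)-1$. For $K=d=2$ it is at least $1+1/\sqrt2$.*

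**Remarks.** For capacities at least $b$, the theorems give the following bounds on the price.

| Groups | Lower bound | Upper bound |
|---|---|---|
| Disjoint, any targets | $H(\mu)$ | $H(\mu)+\min\{1,3/b\}$ |
| Overlapping, any targets | $H(\mu)$ | $5H(\mu)$ |
| Overlap at most $d$, equal targets | $\ln K+\ln(2+\ln d)-1$ | $\ln K+\ln(2+\ln d)+5$ |

By Theorem 3(a), neither large capacities nor a perfectly representative arriving population removes the price. Overlap can strictly increase it. For two equal targets, the price tends to $3/2$ for disjoint groups as capacities grow, but it always exceeds $1.707$ for overlapping ones.

## 2 An LP-based policy for the general case

For a vector $x$ indexed by edges, write $x_i=\sum_jx_{ij}$, $x_j=\sum_ix_{ij}$ and $x_g=\sum_{j\in g}x_j$. For $S\subseteq I$, write $x(S)=\sum_{i\in S}x_i$ and $b(S)=\sum_{i\in S}b_i$. Let $s(t)$ be the value of the following program $\mathrm{LP}(t)$, a rescaling of the benchmark of Xu and Xu:
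$$
\max\ s\quad\text{subject to}\quad x_j\le\lambda_jt\ \ \forall j,\qquad x_g\ge\mu_gs\ \ \forall g,\qquad x_i\le b_i\ \ \forall i,\qquad x\ge0 .
$$

**Lemma 2** (Xu and Xu 2022, Lemma 2 and the proof of Theorem 1). *Let $\gamma_b=\max\{1-1/e,\,1-1/\sqrt{2\pi b}\}$. For every $t>0$,*
$$\gamma_{\underline b}\,s(t)\le\lambda t\cdot\mathrm{OPT}(t)\le s(t).$$
*The lower bound is attained by SAMP with horizon $t$. This policy takes an optimal solution $x$ of $\mathrm{LP}(t)$, sends each arrival of type $j$ to $i$ with probability $x_{ij}/(\lambda_jt)$, and serves it if $i$ has capacity left.*

The parameter $t$ enters only the right-hand side of the program. Hence $s$ is concave and piecewise linear, with finitely many breakpoints $0=t_0<t_1<\dots<t_n$. It is also nondecreasing and bounded, so it is constant after $t_n$. We have $s(0)=0$ and $s(t)>0$ for $t>0$.

Our policy follows a fractional plan that keeps up with $s(t)$ at all times, using inflated capacities and rates.

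**Definition.** An *$(L,r)$-schedule* is a family of measurable functions $y_{ij}(t)\ge0$, one for each edge, such that
$$
y_j(t)\le r\lambda_j\ \ \forall j,t,\qquad \int_0^\infty y_i\le Lb_i\ \ \forall i,\qquad \int_0^t y_g\ge\mu_gs(t)\ \ \forall g,t.
$$
It is a schedule *for $\mathcal C\subseteq\mathcal G$* if the last condition is required only for $g\in\mathcal C$. The function $s$ always refers to the whole instance.

Averaging a schedule over each interval $[t_{k-1},t_k]$, and setting it to zero after $t_n$, preserves all three conditions. So whenever an $(L,r)$-schedule exists, a linear program finds one.

> **Algorithm 1: PACE$(L,r)$.**
>
> **Offline phase.** Compute an $(L,r)$-schedule $y$.
>
> **Online phase.** When type $j$ arrives at time $t$, offer it to at most one neighbor, choosing $i$ with probability $y_{ij}(t)/(r\lambda_j)$. Agent $i$ decides by the rule of Lemma 3 with $\ell=L/r$. Reject the arrival if no offer is made or the offer is declined.

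The next rule and its analysis are a continuous-time form of Alaei's magician, with a load that may exceed the capacity. We include the proof because we need the dependence on $\ell$. The weaker bound $1/(\ell+1)$ also appears in Averbakh et al. (2026).

**Lemma 3.** *Suppose that offers reach agent $i$ as a Poisson process with known intensity of total mass at most $\ell b_i$. There is an online rule that accepts at most $b_i$ offers. It accepts an offer made at any given time with probability exactly $c=c(\ell,\underline b)$, regardless of its type.*

*Proof.* Let $b=b_i$. The average of $c,\dots,c^b$ decreases with $b$, so
$$\ell cb\le b-(c+\dots+c^b).\tag{1}$$
Measure time by the cumulative intensity $u\le\ell b$. Put $F_{-1}=0$ and $\bar F_k=\min\{F_k,c\}$. Define $F_0,\dots,F_{b-1}$ by the Lipschitz system
$$F_k(0)=1,\qquad F_k'=\bar F_{k-1}-\bar F_k .$$
By induction on $k$, we have $F_k\ge F_{k-1}$, and hence $F_k$ is nonincreasing. Indeed, wherever $F_k<F_{k-1}$ we would have $F_k'\ge0\ge F_{k-1}'$, so $F_k$ cannot cross below $F_{k-1}$.

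After $k<b$ acceptances, the rule accepts an offer with probability
$$q_k=\frac{\bar F_k-\bar F_{k-1}}{F_k-F_{k-1}}\in[0,1],$$
where $0/0=0$. After $b$ acceptances it stops. Let $Z(u)$ count the acceptances by time $u$. The identities $F_k'=-q_k(F_k-F_{k-1})$ are the forward equations of $Z$, so $F_k(u)=\Pr[Z(u)\le k]$.

An offer at time $u$ is independent of the past. It is therefore accepted with probability $\sum_{k<b}q_k(F_k-F_{k-1})=\bar F_{b-1}(u)$. It remains to show that $F_{b-1}\ge c$ on $[0,\ell b]$.

We claim that $D_k:=cF_k-\bar F_{k-1}\ge0$. This is clear for $k=0$. For $k\ge1$, as long as $F_{k-1}\ge c$ we have $F_k=1$ and $D_k=0$. Afterwards $\bar F_{k-1}=F_{k-1}$, and by induction
$$D_k'=c(F_{k-1}-\bar F_k)-\bar F_{k-2}+F_{k-1}\ge D_{k-1}-D_k\ge-D_k .$$
So $D_k$ stays nonnegative.

Let $u^*$ be the first time at which $F_{b-1}=c$; if there is none, we are done. The claim gives $F_{b-k}(u^*)\le c^k$ for $1\le k\le b$. By (1),
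$$cu^*=\mathbb E[Z(u^*)]=b-\sum_{k=0}^{b-1}F_k(u^*)\ge\ell cb .$$
Hence $u^*\ge\ell b$. ∎

Under PACE, the offers to $i$ form a Poisson process of intensity $y_i/r$. With $c=c(L/r,\underline b)$, Lemma 3 gives
$$\mathbb E[X_g(t)]=\frac cr\int_0^ty_g\ \ge\ \frac cr\,\mu_gs(t).\tag{2}$$
By Lemma 2 and (P3), PACE has anytime ratio at least $c/r\ge1/(L+r)$. Our task is thus to find schedules with small $L+r$.

The construction follows the current LP optimum and retires each supply agent once it has carried $L$ times its capacity. A group that loses flow to retired agents scales up its remaining flow. The main point is that the retired capacity always stays small.

**Lemma 4.** *Let $\mathcal C\subseteq\mathcal G$ have total target $M$ and smallest target $\underline\mu$, and let $R_{\mathcal C}=M/\underline\mu$. Suppose that each type lies in at most $d_{\mathcal C}$ groups of $\mathcal C$. For every $\eta\in(0,1)$ there is an $(L,r)$-schedule for $\mathcal C$ with*
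$$r=\frac1{1-\eta},\qquad L=1+\ln\frac{R_{\mathcal C}}\eta+r\eta\Big(1+\ln\frac{d_{\mathcal C}}\eta\Big).$$

*Proof.* Interpolate linearly between optimal solutions at the breakpoints. This gives an optimal solution $x=x(t)$ of $\mathrm{LP}(t)$ for each $t\in(0,t_n]$. We omit the argument $t$ where possible. For $g\in\mathcal C$, set $x^g_{ij}=x_{ij}\,\mu_gs/x_g$ if $j\in g$, and $x^g_{ij}=0$ otherwise. Then $x^g\le x$, and $x^g$ has total mass $\mu_gs$.

*Construction.* We build $y$ forward in time. Let $Q=Q(t)$ be the set of *retired* agents, those with $\int_0^ty_i=Lb_i$. We will maintain the invariant
$$b(Q(t))<\eta\,\underline\mu\,s(t).\tag{3}$$
While it holds, $\eta_g:=x^g(Q)/(\mu_gs)$ is less than $\eta$. Define
$$
z_{ij}=\max_{g\in\mathcal C}\frac{x^g_{ij}}{1-\eta_g}\ \ (i\notin Q),\qquad z_{ij}=0\ \ (i\in Q),\qquad y=\frac{s'}{s}\,z ,
$$
and put $y=0$ after $t_n$.

For $g\in\mathcal C$ we have $z_g\ge(\mu_gs-x^g(Q))/(1-\eta_g)=\mu_gs$, so $y_g\ge\mu_gs'$. Next, $z\le rx$, and concavity gives $ts'\le s$, so $y_j\le r\lambda_j$. Retirement enforces the capacity condition. It remains to prove (3).

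*The invariant.* Since $y$ is bounded, $Q$ is empty on an initial interval. It changes only finitely often, and $s$ is nondecreasing. So if (3) ever fails, it first fails at a retirement time $\tau>0$. Put
$$S=Q(\tau),\qquad \beta=b(S)\ge\eta\underline\mu\,s(\tau).$$

Fix $t<\tau$. We have $z\le u+v$, where
$$u_{ij}=\max_{g\in\mathcal C}x^g_{ij},\qquad v_{ij}=\mathbf 1[i\notin Q(t)]\,\max_{g\in\mathcal C}\frac{\eta_g}{1-\eta_g}\,x^g_{ij}.$$
From $u\le x$ and $u\le\sum_gx^g$ we get $u(S)\le\min\{\beta,Ms\}$. From $v\le r\eta x$ we get $v(S)\le r\eta\beta$. Also, $x^g$ has mass $(1-\eta_g)\mu_gs$ outside $Q(t)$, so
$$v(S)\le\sum_{g\in\mathcal C}\eta_g\mu_gs=\sum_{g\in\mathcal C}x^g(Q(t))\le d_{\mathcal C}\,b(Q(t))\le d_{\mathcal C}\,\eta\underline\mu s .$$

Every agent of $S$ is retired at time $\tau$. Integrating and substituting $w=s(t)$ gives
$$L\beta=\int_0^\tau y(S)\,dt\le\int_0^{s(\tau)}\Big(\min\{\beta,Mw\}+\min\{r\eta\beta,\ d_{\mathcal C}\eta\underline\mu w\}\Big)\frac{dw}w .$$
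For $A,C,\sigma>0$ we have $\int_0^\sigma\min\{A,Cw\}\,dw/w\le A\,(1+\ln^+(C\sigma/A))$, where $\ln^+=\max\{\ln,0\}$. Since $s(\tau)\le\beta/(\eta\underline\mu)$, it follows that
$$L\le1+\ln\frac{R_{\mathcal C}}\eta+r\eta\Big(1+\ln^+\frac{d_{\mathcal C}}{r\eta}\Big)<L .$$
The last inequality is strict because $r>1$ and $d_{\mathcal C}/\eta>1$. This contradiction proves (3). ∎

*Proof of the main Theorem 1.* We construct two schedules and run PACE with the better one.

**First bound.** Apply Lemma 4 with $\mathcal C=\mathcal G$ and $\eta=1/(2+\ln d)$. Then $r\le2$ and $r\eta=1/(1+\ln d)$, so
$$L=\ln R+\ln(2+\ln d)+2+\frac{\ln(2+\ln d)}{1+\ln d}.$$
The last fraction is at most $1$. Hence $L+r\le\ln R+\ln(2+\ln d)+5$.

**Second bound.** Let $\theta_k=\mu_k/M_k$, so that $\theta_1=1$ and $\sum_k\theta_k=H$. Cut the sorted list of groups into blocks, starting a new block at each $k$ with $\theta_k\ge0.95$.

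Consider a block $\mathcal C=\{p,\dots,q\}$. By convexity, $-\ln(1-\theta)\le3.2\,\theta$ on $[0,0.95]$. Therefore
$$\ln R_{\mathcal C}\le\ln\frac{M_q}{\mu_p}=\ln\frac1{\theta_p}+\sum_{k=p+1}^q\ln\frac1{1-\theta_k}\le0.06+3.2\sum_{k=p+1}^q\theta_k .$$
Apply Lemma 4 with $\eta=1/4$ and $d_{\mathcal C}=|\mathcal C|\le R_{\mathcal C}$. The resulting schedule for $\mathcal C$ has
$$L+r\le\tfrac43\,(2+\ln4+\ln R_{\mathcal C})\le4.6+4.3\sum_{k=p+1}^q\theta_k\le5\sum_{k=p}^q\theta_k .$$
Adding schedules adds both of their parameters. The sum over all blocks is therefore a schedule for $\mathcal G$ with $L+r\le5H$. ∎

## 3 A special case: disjoint groups

For disjoint groups, finding a schedule is a flow problem, and its cuts give the exact constant.

**Lemma 5.** *For disjoint groups there is an $(H,1)$-schedule with $y_g=\mu_gs'$ almost everywhere for every $g$, and with $y_j=0$ for types in no group.*

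*Proof.* Let $\Delta_k=t_k-t_{k-1}$, and let $\sigma_k$ be the slope of $s$ on $[t_{k-1},t_k]$. Build a network with the following arcs, for $1\le k\le n$.

| Arc | Capacity |
|---|---|
| source $\to(g,k)$ | $\mu_g\sigma_k\Delta_k$ |
| $(g,k)\to(j,k)$ for $j\in g$ | $\lambda_j\Delta_k$ |
| $(j,k)\to i$ for $i\in\mathcal N_j$ | $\infty$ |
| $i\to$ sink (one arc per agent) | $Hb_i$ |

Suppose that a flow saturates all source arcs. On the $k$th interval, let $y_{ij}$ be the flow on $(j,k)\to i$ divided by $\Delta_k$. By disjointness each node $(j,k)$ has at most one incoming arc, so $y$ is the desired schedule. It thus suffices to show that no cut is smaller than the total source capacity.

Take a finite cut, and let $S$ be the set of supply agents on its source side. Put
$$a_g=\sum_{j\in g:\ \mathcal N_j\not\subseteq S}\lambda_j .$$
Every node $(j,k)$ with $\mathcal N_j\not\subseteq S$ lies on the sink side. The cut therefore has capacity at least $Hb(S)+\sum_{g,k}\Delta_k\min\{\mu_g\sigma_k,a_g\}$. We must show that
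$$\sum_ge_g\le Hb(S),\qquad\text{where } e_g=\sum_k\Delta_k(\mu_g\sigma_k-a_g)^+ .\tag{4}$$

The slopes $\sigma_k$ are nonincreasing, so the positive terms of $e_g$ form a prefix. Hence $e_g=\mu_gs(\tau_g)-a_g\tau_g$ for some $\tau_g\ge0$.

Order the groups by nondecreasing $a_g/\mu_g$, and let $P_g$ consist of $g$ and its predecessors. Consider an optimal solution of $\mathrm{LP}(\tau_g)$. The types with $\mathcal N_j\subseteq S$ receive at most $b(S)$ in total. The other types of a group $h$ receive at most $a_h\tau_g$. Since the groups are disjoint,
$$s(\tau_g)\,\mu(P_g)\le b(S)+\tau_g\sum_{h\in P_g}a_h\le b(S)+\tau_g\,\frac{a_g}{\mu_g}\,\mu(P_g).$$
This rearranges to $e_g\le b(S)\,\mu_g/\mu(P_g)$. Summing over $g$ and using (P2) proves (4). ∎

With time-varying rates, we replace $\lambda_jt$ by $\int_0^t\lambda_j$ in the metrics and in $\mathrm{LP}(t)$. We also replace $\lambda_j$ by $\lambda_j(t)$ in schedules and in PACE. The program still bounds the clairvoyant optimum, because the expected assignments of any policy are feasible for it. The function $s$ remains piecewise linear, nondecreasing and bounded, but it need not be concave. We now let groups be served ahead of need.

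**Lemma 6.** *For disjoint groups and rates as in Theorem 2(b), there is an $(H,H)$-schedule.*

*Proof.* Let the grid $t_0,\dots,t_n$ contain the breakpoints of $s$ and of all rates. In the network above, multiply the capacities of the arcs $(g,k)\to(j,k)$ by $H$. Add arcs $(g,k)\to(g,k-1)$ of infinite capacity for $k\ge2$. A saturating flow gives $\int_0^ty_g\ge\mu_gs(t)$ at grid points, and hence for all $t$ by linearity.

In a finite cut, the source side contains exactly those nodes $(g,k)$ with $t_k\le\tau_g$, for some grid point $\tau_g$. Define $S$ as before. Let $a_g(t)$ be the expected number of arrivals by time $t$ of the types $j\in g$ with $\mathcal N_j\not\subseteq S$, and put $C=b(S)+\sum_ha_h(\tau_h)$. The cut has capacity at least
$$HC+\sum_g\mu_g\big(s(t_n)-s(\tau_g)\big).$$
So we must show that $\sum_g\mu_gs(\tau_g)\le HC$.

Order the groups by nonincreasing $\tau_g$. An optimal solution of $\mathrm{LP}(\tau_g)$ gives
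$$s(\tau_g)\,\mu(P_g)\le b(S)+\sum_{h\in P_g}a_h(\tau_g)\le C .$$
Multiply by $\mu_g/\mu(P_g)$, sum over $g$, and apply (P2). ∎

*Proof of the main Theorem 2.* For (a), run PACE$(H,1)$ with the schedule of Lemma 5. By (2), $\mathbb E[X_g(t)]=c\,\mu_gs(t)$ with $c=c(H,\underline b)$. Since $K\ge2$, (P1) gives $H\ge3/2$. Then (P3) gives $1/c\le H+\min\{1,3/\underline b\}$.

Only group members are served, so $\mathbb E[X(t)]=cM_Ks(t)$ and $\mathrm{RSR}(t)=1/M_K$. No policy does better, because $\sum_gX_g(t)\le X(t)$ for disjoint groups.

For (b), run PACE$(H,H)$ with the schedule of Lemma 6. Its ratio is at least $c(1,\underline b)/H$, and (P3) completes the proof. ∎

**Remark on homogeneous groups.** Theorem 3(a) needs two types per group. Suppose that every group is a single type and rates are constant. We may then take $x_j=\mu_js$ in $\mathrm{LP}(t)$, which shows that $s$ is linear up to some time $T$ and constant afterwards. Run SAMP with horizon $T$. Each $\mathbb E[X_j(t)]$ is concave on $[0,T]$, since availability only decreases. By Lemma 2, this policy has anytime ratio $\gamma_{\underline b}$, which tends to $1$ as capacities grow.

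## 4 A numerical illustration

Xu and Xu use five disjoint groups, with targets taken from the population of Minnesota.

| Group | $\mu_k$ (%) | $M_k$ (%) | $\mu_k/M_k$ |
|---|---|---|---|
| American Indian | 1.02 | 1.02 | 1.000 |
| Hispanic | 4.78 | 5.80 | 0.824 |
| Asian/Pacific Islander | 4.98 | 10.78 | 0.462 |
| Black/African American | 6.00 | 16.78 | 0.358 |
| White | 83.21 | 99.99 | 0.832 |

Here $H(\mu)\approx3.476$. On every instance with these disjoint groups and targets, PACE has anytime ratio at least $0.223$. As capacities grow, the guarantee tends to $1/H(\mu)\approx0.288$, which no policy can improve in the worst case. These figures are worst-case bounds over graphs and rates. We have not simulated the Minnesota network, which may allow a much higher ratio.

## 5 Conclusion and future directions

Requiring equity at every stage has a price that is bounded in terms of the targets alone. We determined it exactly for disjoint groups in the large-capacity limit. For overlapping groups we determined it within a factor of $5$, and within an additive constant when the targets are equal.

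The exact price remains open for small capacities and for overlapping groups, even when $K=2$. Our guarantees concern expected counts, and it would be useful to have versions that hold on each sample path. Finally, our hard instances use rates that differ by many orders of magnitude. How much smaller is the price when the rates within each group are comparable?

## Appendix A. Proof of Lemma 1

(P1) We have $\mu_k\le M_k\le k\mu_k$, with equality on the right for equal targets. This gives the lower bound and $H\le K$. For $k\ge2$ we have $\mu_k/M_k\le\ln(M_k/M_{k-1})$. Summing gives $H\le1+\ln R$.

(P2) Suppose that targets $x\le y$ are adjacent in the ordering and are preceded by targets of total $C\ge0$. Placing $x$ before $y$, rather than after it, increases the sum by
$$\frac{xy}{C+x+y}\Big(\frac1{C+x}-\frac1{C+y}\Big)\ge0 .$$
So the nondecreasing order maximizes the sum.

(P3) The defining equation gives $1/c=\ell+\varepsilon$, where
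$$\varepsilon=\frac{1+c+\dots+c^{b-1}}b\le\min\Big\{1,\ \frac1{b(1-c)}\Big\}.$$
If $\ell\ge3/2$, then $c\le2/3$ and $\varepsilon\le3/b$. If $\ell=1$, then $1-c=\varepsilon/(1+\varepsilon)$, so $\varepsilon^2\le(1+\varepsilon)/b\le2/b$. ∎

## Appendix B. Proof of Main Theorem 3

In both examples below, all capacities are multiples of a large integer $N$, which is itself a multiple of $b$. By Lemma 2, a policy with anytime ratio $\rho$ satisfies
$$\mathbb E[X_g(t)]\ge\rho\,\gamma_N\,\mu_gs(t)\quad\text{for all }g,t.\tag{5}$$
Splitting each supply agent into copies of capacity $b$ changes neither the online problem nor $\mathrm{OPT}(t)$. It therefore suffices to analyze the unsplit instances.

**Example 1.** Fix $\delta\in(0,1)$. There is one shared supply agent of capacity $N$. Each group $k$ also has a private supply agent of capacity $\lceil R\rceil N$, and consists of two types:

* a *local* type, adjacent only to the private agent, with rate $RN\delta^{1-k}$;
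* a *central* type, adjacent only to the shared agent, with rate at least $N\delta^{-K}$.

We choose the central rates so that group $k$ has total rate $\Lambda\mu_k$, for one sufficiently large $\Lambda$.

**Lemma 7.** *On Example 1, every anytime ratio $\rho$ satisfies $\rho\,\gamma_NH\le1+KR\delta$.*

*Proof.* Consider the horizon $T_k=\delta^k$. In $\mathrm{LP}(T_k)$, give each group $l$ the amount $N\mu_l/M_k$. The groups $l\le k$ receive it from the shared agent, which they fill exactly. The groups $l>k$ receive it from their private agents. This is feasible because $N\mu_l/M_k\le RN$, while their local types have $RN\delta^{k+1-l}\ge RN$ expected arrivals. Hence $s(T_k)\ge N/M_k$.

Let $u_k$ be the expected number of members of group $k$ that the shared agent ever serves. Then $\sum_ku_k\le N$. The local type of group $k$ has only $RN\delta$ expected arrivals by time $T_k$. By (5),
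$$\rho\,\gamma_NN\,\frac{\mu_k}{M_k}\le\mathbb E[X_k(T_k)]\le u_k+RN\delta .$$
Summing over $k$ gives the claim. ∎

Letting $\delta\to0$ and $N\to\infty$ proves Theorem 3(a).

For part (b), we use types that belong to many groups but become plentiful only late. Consider a sequence $1=p_1\le p_2\le\dots\le p_K\le K$, and put $w_k=1/p_k$ and $W_k=w_1+\dots+w_k$. Call the sequence *admissible* if
$$p_k-p_{k-1}\ge1-\frac1{W_k}\quad(2\le k\le d),\qquad p_k-p_{k-1}\ge1\quad(k>d).$$

**Example 2.** Fix an admissible sequence and an integer $n$. Let $\delta=1/(2K^3n^2)$, $T_0=0$, and $T_m=\delta^{n-m}$ for $1\le m\le n$. All targets are equal. The supply agents are $1,\dots,Kn$, each of capacity $N$.

Let $\mathcal A$ consist of the singletons $\{k\}$ with $k\le K$ and the prefixes $[k]=\{1,\dots,k\}$ with $k\le d$. Write $w(A)=\sum_{k\in A}w_k$. For each $A\in\mathcal A$ and $1\le m\le n$ there is a type $(A,m)$, which

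* belongs to exactly the groups in $A$;
* is adjacent to all agents $i\le m/w(A)$;
* has rate $KnN/T_m$.

Each type lies in at most $d$ groups.

**Lemma 8.** *Fix an admissible sequence. A ratio $\rho$ that is achievable on Example 2 for all $n$ and $N$ satisfies $\rho\le1/W_K$.*

*Proof.* We first bound $s(T_m)$ from below. By time $T_m$, the expected number of arrivals of each type $(A,m)$ equals the total capacity. We may therefore assign whole supply agents to these types in $\mathrm{LP}(T_m)$:

* Assign each agent $i\le m$ to $([k],m)$, for the largest $k\le d$ with $i\le m/W_k$. Such a $k$ exists because $W_1=1$.
* For $k\ge2$, assign each agent $i\in(mp_{k-1},mp_k]$ to $(\{k\},m)$.

Group $1$ is served by $m$ agents. A group $k\ge2$ is served by at least $m(p_k-p_{k-1})-1$ agents of the second kind. If $k\le d$, it is also served by $\lfloor m/W_k\rfloor$ agents of the first kind. By admissibility, every group is served by at least $m-2$ agents.

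Let $V_m=\sum_kw_k\,\mathbb E[X_k(T_m)]$. By (5), $V_m\ge\rho\gamma_NW_K(m-2)N$. Summation by parts gives
$$
\Psi:=\sum_{m=1}^n\frac{V_m-V_{m-1}}m\ \ge\ \sum_{m=1}^{n-1}\frac{V_m}{m(m+1)}\ \ge\ \rho\,\gamma_NW_KN\,\big(\ln n-O(1)\big).\tag{6}
$$

We now bound $\Psi$ from above. It is the expected total score when a requester of type $(A,m')$ served during $(T_{m-1},T_m]$ scores $w(A)/m$.

**Case 1: $m'\le m$.** If agent $i$ serves the requester, then $i\le m'/w(A)$, so the score is at most $1/i$. These scores total at most $N\sum_{i\le Kn}1/i\le N(1+\ln(Kn))$.

**Case 2: $m'>m$.** The requester arrived by time $T_{m'-1}$. Each of the at most $2Kn$ types has at most $\delta KnN$ such arrivals in expectation, and each scores at most $K$. These scores total at most $2K^3n^2\delta N=N$ in expectation.

Hence $\Psi\le N(2+\ln(Kn))$. Compare this with (6), and let $n,N\to\infty$. ∎

**Lemma 9.** *There is an admissible sequence with $W_K\ge\ln K+\ln(2+\ln d)-1$.*

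*Proof.* Let $\alpha_k=W_{k-1}/(W_{k-1}+1)$. Define $p_k=p_{k-1}+\alpha_k$ for $2\le k\le d$, and $p_k=p_{k-1}+1$ for $k>d$. Then $p_k\le k$. The sequence is admissible because $W_k\le W_{k-1}+1$.

The numbers $\alpha_k$ are increasing and at least $1/2$. So for $2\le k\le d$,
$$p_k\le1+(k-1)\alpha_k\le(k+1)\alpha_k .$$
The function $\varphi(W)=W-\ln(1+W)$ is convex, and $\varphi'(W_{k-1})=\alpha_k$. Therefore
$$\varphi(W_k)-\varphi(W_{k-1})\ge\alpha_kw_k\ge\frac1{k+1}\qquad(2\le k\le d).$$
For $k>d$ we have $w_k\ge1/(k+1)$ directly. Since $\varphi(W_1)=1-\ln2$, summing gives
$$W_K\ge\ln(1+W_d)+1-\ln2+\sum_{k=2}^K\frac1{k+1}.$$
We use the bound $\sum_{k\le q}1/k\ge\ln q+1/2$ twice. It shows that the last sum is at least $\ln K-1$, and that $W_d\ge\ln d+1/2$. Hence
$$W_K\ge\ln K+\ln\frac{3/2+\ln d}{2}\ge\ln K+\ln(2+\ln d)-\ln\frac83 .$$
Finally, $\ln(8/3)<1$. ∎

Lemmas 8 and 9 prove the first claim of Theorem 3(b). For $K=d=2$, take $p_2=\sqrt2$. Then $W_2=1+1/\sqrt2$ and $p_2-p_1=\sqrt2-1=1-1/W_2$. The sequence is admissible, and Lemma 8 gives the second claim. ∎
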